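\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\LL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}

\title{Short proofs of two Laplace--Carleson embedding theorems, with applications to admissibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jacob, Partington and Pott characterised the measures $\mu$, supported in a sector of half-angle $\theta<\pi/2$, for which the Laplace transform is bounded from $L^2((0,\infty),t^\alpha dt)$ to $L^2(\mu)$, where $0<\alpha<1$. The theorem is proved here using only the Cauchy--Schwarz inequality and Tonelli's theorem. The proof works for all $\alpha<1$ and gives the best constant. The original half-square form of the criterion is shown to be valid exactly when $\theta<\pi/4$; full Carleson squares work in every sector. A short proof of the same authors' criterion for $L^2$ spaces with Zen weights is also given, based on the classical nontangential maximal theorem.
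\end{abstract}

{\bf 2020 Subject Classification.} 30H10, 30H20, 44A10, 47D06, 93B28.

\section{Introduction}

This note gives a simpler proof of the embedding theorem established by Jacob, Partington and Pott in \cite[Thm.~3.11]{jpp14}, and hence of their criterion for admissibility with respect to the weights $t^\alpha$, $0<\alpha<1$, for analytic diagonal semigroups. The original proof, like that of its extension by Kucik \cite{kucik}, combines a dyadic decomposition of a sector with the Hardy--Littlewood maximal theorem. We replace both by one application of the Cauchy--Schwarz inequality, in the manner of Schur's test \cite{schur}. Background on admissibility can be found in the book \cite{TW}. All references to \cite{jpp14} are to its arXiv version of March 2012.

Section \ref{sec:diag} recalls how admissibility becomes an embedding problem. Section \ref{sec:sector} contains the main proof, together with a correction to the statement in \cite{jpp14} that is needed for sectors of half-angle at least $\pi/4$. In Section \ref{sec:zen}, which is independent of Section \ref{sec:sector}, we treat the other weighted $L^2$ criterion of that paper, \cite[Thm.~2.5]{jpp14}. We include a proof of the embedding theorem for Zen spaces, which is quoted there from \cite{jpp13}.

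\section{Diagonal semigroups and embeddings}\label{sec:diag}

Let $A$ generate a $C_0$-semigroup $(T(t))_{t\ge0}$ on a Hilbert space $H$. Assume that $A$ has a Riesz basis of eigenvectors $(\phi_k)$, whose eigenvalues satisfy $\re\lambda_k<0$. In the system
\[
\frac{dx(t)}{dt}=Ax(t)+Bu(t),\qquad t\ge0,
\]
the input is scalar, so the control operator $B:\CC\to D(A^*)'$ is described by its coordinates $(b_k)$. For a weight $w$ we write $L^2_w=L^2((0,\infty),w(t)\,dt)$. The operator $B$ is \emph{admissible with respect to $L^2_w$} if, for some $m_0>0$,
\[
\left\|\int_0^\infty T(t)Bu(t)\,dt\right\|_H\le m_0\|u\|_{L^2_w}\qquad(u\in L^2_w),
\]
the integral being taken coordinatewise.

Let $\LL u(z)=\int_0^\infty e^{-zt}u(t)\,dt$ for $z$ in the open right half-plane $\CC_+$. The $k$th coordinate of the integral above is $b_k\LL u(-\lambda_k)$. With $\mu=\sum_k|b_k|^2\delta_{-\lambda_k}$, the Riesz basis property therefore gives
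\begin{equation}\label{eq:link}
\left\|\int_0^\infty T(t)Bu(t)\,dt\right\|_H\asymp\|\LL u\|_{L^2(\mu)},
\end{equation}
where $\asymp$ means comparability with constants depending only on the basis. Thus $B$ is admissible precisely when the \emph{Laplace--Carleson embedding} $\LL:L^2_w\to L^2(\CC_+,\mu)$ is bounded. This observation goes back to \cite{HR83,weiss88}. Moreover, for $s>0$ and $\lambda,z\in\CC_+$,
\begin{equation}\label{eq:res}
\LL(t^{s-1}e^{-\lambda t})(z)=\frac{\Gamma(s)}{(\lambda+z)^s},
\qquad
\|(\lambda-A)^{-s}B\|^2\asymp\int_{\CC_+}\frac{d\mu(z)}{|\lambda+z|^{2s}},
\end{equation}
so testing the embedding on $t^{s-1}e^{-\lambda t}$ amounts to a resolvent estimate.

Throughout we write $z=x+iy$. For a bounded interval $I\subset i\RR$, the Carleson square and its right half are
\[
Q_I=\{z: iy\in I,\ 0<x<|I|\},\qquad T_I=\{z\in Q_I: x\ge |I|/2\}.
\]

\section{Power weights and analytic semigroups}\label{sec:sector}

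Analytic semigroups lead to measures supported in a sector $S(\theta)=\{z\in\CC_+:|\arg z|<\theta\}$. The following is \cite[Thm.~3.11]{jpp14}. It is stated there for $0<\alpha<1$ and with the half-squares $T_I$ for every $\theta$; Example \ref{ex:wide} shows why our wording differs.

\begin{theorem}\label{thm:main}
Let $0<\theta<\pi/2$, let $\alpha<1$, and put $\beta=1-\alpha$. For a positive Borel measure $\mu$ supported in $S(\theta)$, the following conditions are equivalent.
\begin{enumerate}
\item The map $\LL:L^2_{t^\alpha}\to L^2(\CC_+,\mu)$ is well-defined and bounded.
\item For some $\gamma>0$ and all $r>0$,
\[
\mu\{z:\re z<r\}\le\gamma r^{\beta}.
\]
\item For some $\kappa>0$ and all $r>0$,
\[
\|\LL(t^{-\alpha}e^{-rt})\|_{L^2(\mu)}\le\kappa\|t^{-\alpha}e^{-rt}\|_{L^2_{t^\alpha}}.
\]
\end{enumerate}
If they hold, then $\|\LL\|^2\le\gamma\beta\,\Gamma(\beta/2)^2$.

Moreover, with $I$ ranging over the intervals symmetric about $0$, Condition~2 is equivalent to $\sup_I\mu(Q_I)/|I|^\beta<\infty$. If $\theta<\pi/4$, it is also equivalent to $\sup_I\mu(T_I)/|I|^\beta<\infty$.
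\end{theorem}

\begin{proof}
(1) $\Rightarrow$ (3). The function $t^{-\alpha}e^{-rt}$ lies in $L^2_{t^\alpha}$, with squared norm $\Gamma(\beta)(2r)^{-\beta}$.

\smallskip
(3) $\Rightarrow$ (2). The Laplace transform of this function is $\Gamma(\beta)(r+z)^{-\beta}$. If $z\in S(\theta)$ and $x<r$, then $|r+z|\le(1+\sec\theta)r$. Hence
\[
\frac{\Gamma(\beta)^2}{((1+\sec\theta)r)^{2\beta}}\;\mu\{\re z<r\}\le\kappa^2\,\Gamma(\beta)(2r)^{-\beta},
\]
which is (2).

\smallskip
(2) $\Rightarrow$ (1). Let $f\in L^2_{t^\alpha}$ and put $k_t(x)=x^{-\beta/2}e^{-xt}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\begin{split}
|\LL f(z)|^2&\le\int_0^\infty t^{\beta/2-1}e^{-xt}\,dt\int_0^\infty t^{1-\beta/2}e^{-xt}|f(t)|^2\,dt\\
&=\Gamma(\beta/2)\int_0^\infty t^{\beta/2}k_t(x)\,|f(t)|^2t^\alpha\,dt .
\end{split}
\end{equation}
The right-hand side is finite, since $t^{\beta/2}k_t(x)$ is bounded in $t$. So the integral defining $\LL f(z)$ converges absolutely. Next,
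\[
k_t(x)=\int_x^\infty(-k_t'(r))\,dr,\qquad -k_t'(r)=\Big(\frac{\beta}{2r}+t\Big)k_t(r)>0.
\]
By (2) the measure $\mu$ is $\sigma$-finite, and Tonelli's theorem gives
\begin{equation}\label{eq:layer}
\begin{split}
\int_{\CC_+} k_t(x)\,d\mu(z)&=\int_0^\infty\mu\{\re z<r\}\,(-k_t'(r))\,dr\\
&\le\gamma\int_0^\infty\Big(\frac\beta{2r}+t\Big)r^{\beta/2}e^{-rt}\,dr
=\gamma\beta\,\Gamma(\beta/2)\,t^{-\beta/2}.
\end{split}
\end{equation}
Integrating \eqref{eq:cs} against $\mu$ and inserting \eqref{eq:layer}, we obtain
\[
\int_{\CC_+}|\LL f|^2\,d\mu\le\gamma\beta\,\Gamma(\beta/2)^2\int_0^\infty|f(t)|^2t^\alpha\,dt .
\]
This proves the equivalence and the norm estimate.

\smallskip
It remains to restate (2) in terms of squares. Since $T_I\subset Q_I\subset\{\re z<|I|\}$, Condition 2 makes both suprema finite. The converse for $Q_I$ holds because $S(\theta)\cap\{x<r\}\subset Q_I$ when $|I|=(1+2\tan\theta)r$. If $\theta<\pi/4$, then $c=\min(2,\cot\theta)>1$, and $S(\theta)\cap\{a\le x<ca\}\subset T_I$ when $|I|=2a$. Summing over $a=rc^{-n}$, $n\ge1$, we find
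\[
\mu\{\re z<r\}\le\frac{(2r)^\beta}{c^\beta-1}\,\sup_I\frac{\mu(T_I)}{|I|^\beta}.\qedhere
\]
\end{proof}

The restriction $\theta<\pi/4$ in the last assertion cannot be removed.

\begin{example}\label{ex:wide}
Let $0<\alpha<1$ and $\mu=\sum_{k\ge1}\delta_{z_k}$, where $z_k=k+i(k-\frac12)\in S(\pi/4)$. If $I$ is symmetric about $0$ and $z_k\in T_I$, then $k-\frac12\le|I|/2\le k$. So $T_I$ contains at most one of the points, and none if $|I|<1$. Thus $\mu(T_I)\le|I|^{1-\alpha}$. On the other hand, $\mu\{\re z<r\}\ge r-1$, so Condition 2 fails and the embedding is unbounded.

Read literally, therefore, \cite[Thm.~3.11]{jpp14} holds if and only if $\theta<\pi/4$. The fault lies only in its wording. For wide sectors the proof in \cite{jpp14} also uses the bound on a fixed number of vertical translates of each dyadic half-square. That hypothesis, summed over the dyadic scales, is Condition 2.
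\end{example}

\begin{remark}
The proof in \cite{jpp14} tiles the sector dyadically and bounds $\LL f$ on each tile by a value of the maximal function of $t^{\alpha/2}f$, using an integrable radial majorant of the kernel. It then sums these values by means of the maximal theorem. Kucik \cite[Thm.~6]{kucik}, who already states the criterion in the form of Condition 2 and allows negative $\alpha$, follows the same plan.

Two earlier approaches give closely related results. Bloom \cite{bloom} reduces weighted inequalities for the real Laplace transform to weighted Hardy inequalities. Haak and Le Merdy \cite{HLM} characterise power-weighted admissibility by resolvent bounds for bounded analytic semigroups with square function estimates.

The device used above is classical. Estimates \eqref{eq:cs} and \eqref{eq:layer} are the two halves of Schur's test \cite{schur}; see also \cite[Ch.~IX]{HLP}. For $\alpha=0$ and Lebesgue measure on $(0,\infty)$ they reduce to the textbook proof that $\|\LL\|\le\sqrt\pi$. The point here is that $k_t$ is decreasing, so the same calculation applies to every measure satisfying Condition 2. A similar comparison with a model measure underlies Widom's boundedness criterion for positive Hankel matrices \cite{widom}.
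\end{remark}

\begin{remark}
The constant in Theorem \ref{thm:main} is best possible. Take $d\mu=\gamma\beta x^{\beta-1}dx$ on $(0,\infty)$ and $f(t)=t^{\beta/2-1+\eps}e^{-t}$ with $\eps>0$. By \eqref{eq:res} and the beta integral,
\[
\|f\|_{L^2_{t^\alpha}}^2=4^{-\eps}\,\Gamma(2\eps),\qquad
\|\LL f\|_{L^2(\mu)}^2=\gamma\beta\,\Gamma(\beta/2+\eps)^2\,\frac{\Gamma(\beta)\Gamma(2\eps)}{\Gamma(\beta+2\eps)}.
\]
The ratio of the second quantity to the first tends to $\gamma\beta\,\Gamma(\beta/2)^2$ as $\eps\to0$.
\end{remark}

\begin{remark}
The same argument proves the sufficiency part of the $L^p$--$L^q$ theorems \cite[Thm.~3.3]{jpp13} and \cite[Thm.~6]{kucik}. Let $1<p\le q<\infty$ and $\sigma=1-(1+\alpha)/p>0$, and suppose that $\mu\{\re z<r\}\le\gamma r^{q\sigma}$ for all $r>0$. H\"older's inequality for the measure $t^{\sigma-1}e^{-xt}dt$ gives
\[
|\LL f(z)|^p\le\Gamma(\sigma)^{p-1}\int_0^\infty K_t(x)\,t^{\sigma}|f(t)|^pt^\alpha\,dt,
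\qquad K_t(x)=x^{-\sigma(p-1)}e^{-xt}.
\]
The calculation \eqref{eq:layer}, applied to $K_t^{q/p}$, gives $\|K_t\|_{L^{q/p}(\mu)}\le Ct^{-\sigma}$. By Minkowski's integral inequality in $L^{q/p}(\mu)$, the map $\LL:L^p(t^\alpha dt)\to L^q(\mu)$ is bounded.
\end{remark}

Returning to linear systems, we recover \cite[Cor.~3.12]{jpp14}.

\begin{corollary}
Let $A$ and $B$ be as in Section \ref{sec:diag}, with all the points $-\lambda_k$ in a sector $S(\theta)$, $0<\theta<\pi/2$, and let $\alpha<1$. The following conditions are equivalent.
\begin{enumerate}
\item $B$ is admissible with respect to $L^2_{t^\alpha}$.
\item For some $\gamma>0$ and all $r>0$, \ $\sum_{|\re\lambda_k|<r}|b_k|^2\le\gamma r^{1-\alpha}$.
\item For some $\kappa>0$ and all $r>0$, \ $\|(r-A)^{\alpha-1}B\|\le\kappa r^{(\alpha-1)/2}$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:link}, and by \eqref{eq:res} with $s=1-\alpha$, these are the three conditions of Theorem \ref{thm:main} for $\mu=\sum_k|b_k|^2\delta_{-\lambda_k}$.
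\end{proof}

\section{Zen weights and general diagonal semigroups}\label{sec:zen}

We now drop the sector condition. Let $\tilde\nu$ be a positive Borel measure on $[0,\infty)$ such that $F(r)=\tilde\nu[0,r)$ satisfies
\begin{equation}\tag{$\Delta_2$}
0<F(2r)\le RF(r)<\infty\qquad(r>0)
\end{equation}
for some constant $R$. Let $\nu$ be the product of $\tilde\nu$ with Lebesgue measure on $\RR$, and put
\[
w(t)=2\pi\int_{[0,\infty)}e^{-2rt}\,d\tilde\nu(r)\qquad(t>0).
\]
These are the weights attached to Zen spaces in \cite{jpp13}. The $\nu$-measure of $Q_I$, with its side on the imaginary axis included, is $|I|F(|I|)$.

The oscillation of $e^{-zt}$ now matters, and we use one classical result. This is the nontangential maximal theorem for $H^2$ \cite[Ch.~II, Thm.~3.1]{garnett}. By Plancherel's theorem it can be stated as follows: there is an absolute constant $C_0$ such that
\begin{equation}\label{eq:HL}
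\int_\RR\ \sup_{x>|y-v|}|\LL\varphi(x+iy)|^2\,dv\le2\pi C_0\int_0^\infty|\varphi(t)|^2\,dt
\qquad(\varphi\in L^2(0,\infty)).
\end{equation}

\begin{theorem}[Theorem 2.4 in \cite{jpp13}]\label{thm:zen}
Let $F$, $R$ and $w$ be as above, and let $N\in\NN$ satisfy $2^{2N-1}>R$. For a positive Borel measure $\mu$ on $\CC_+$, the following conditions are equivalent.
\begin{enumerate}
\item The map $\LL:L^2_w\to L^2(\CC_+,\mu)$ is well-defined and bounded.
\item For some $\kappa>0$ and all $\lambda\in\CC_+$,
\[
\|\LL(t^{N-1}e^{-\lambda t})\|_{L^2(\mu)}\le\kappa\|t^{N-1}e^{-\lambda t}\|_{L^2_w}.
\]
\item For some $\gamma>0$ and all bounded intervals $I\subset i\RR$, \ $\mu(Q_I)\le\gamma|I|F(|I|)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) $\Rightarrow$ (2). Let $a=\re\lambda$. For $j\ge0$, the set of $r$ with $2^ja\le a+r<2^{j+1}a$ has $\tilde\nu$-measure at most $R^{j+1}F(a)$. Summing a geometric series of ratio $2^{1-2N}R<1$, we get
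\begin{equation}\label{eq:testnorm}
\|t^{N-1}e^{-\lambda t}\|_{L^2_w}^2
=2\pi\,(2N-2)!\int_{[0,\infty)}\frac{d\tilde\nu(r)}{(2a+2r)^{2N-1}}
\le C_{N,R}\,a^{1-2N}F(a).
\end{equation}
In particular, the test functions lie in $L^2_w$.

\smallskip
(2) $\Rightarrow$ (3). If $I$ has centre $iv$, take $\lambda=|I|-iv$. Then $|\lambda+z|\le3|I|$ on $Q_I$, and (3) follows from \eqref{eq:res} and \eqref{eq:testnorm}.

\smallskip
(3) $\Rightarrow$ (1). Let $f\in L^2_w$. Since $w(t)\ge2\pi F(r)e^{-2rt}$, we have $e^{-rt}f\in L^2(0,\infty)$ for every $r>0$. So $\LL f$ is defined on $\CC_+$ and tends to $0$, uniformly in $y$, as $x\to\infty$. Define the lower semicontinuous function
\[
G(r,v)=\sup\{|\LL f(x+iy)|:x>r+|y-v|\}\qquad(r\ge0,\ v\in\RR).
\]
Applying \eqref{eq:HL} to $e^{-rt}f$ and integrating against $d\tilde\nu(r)$ gives
\begin{equation}\label{eq:G}
\int G^2\,d\nu\le C_0\|f\|_{L^2_w}^2.
\end{equation}

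Fix $s>0$ such that $E=\{|\LL f|>s\}$ is nonempty, and put
\[
h(v)=\sup_{x+iy\in E}\max(x-|y-v|,0).
\]
The function $h$ is finite and $1$-Lipschitz. Also $G(r,v)>s$ exactly when $r<h(v)$, so that $\nu\{G>s\}=\int_\RR F(h(v))\,dv$.

Let $z=x+iy\in E$, so that $0<x\le h(y)$. If $|v-y|<h(y)/2$, then
\[
\tfrac12h(y)<h(v)<\tfrac32h(y).
\]
Consequently $z\in Q_{I_v}$, where $I_v$ has centre $iv$ and length $2h(v)$. Tonelli's theorem, Condition 3 and $(\Delta_2)$ now yield
\[
\begin{split}
\mu(E)&=\int_E\int_{|v-y|<h(y)/2}\frac{dv}{h(y)}\,d\mu(z)
\le\int_{\{h>0\}}\frac{3\,\mu(Q_{I_v})}{2h(v)}\,dv\\
&\le3\gamma\int_\RR F(2h(v))\,dv\le3\gamma R\,\nu\{G>s\}.
\end{split}
\]
Integrating against $2s\,ds$ and using \eqref{eq:G}, we conclude that $\|\LL f\|_{L^2(\mu)}^2\le3\gamma RC_0\|f\|_{L^2_w}^2$.
\end{proof}

\begin{remark}
The first two implications are the usual testing argument, as in \cite{jpp13}. For the third, \cite{jpp13} builds a tiling adapted to $\tilde\nu$ and splits $\mu$ inductively into Carleson measures for shifted half-planes. Comparison with the level sets of a nontangential maximal function is a standard route to Carleson's theorem \cite[Ch.~II, \S2]{stein}. Pel\'aez and R\"atty\"a \cite{PR} use it, with cones having interior vertices, for doubling weights on the disc; theirs is the closest earlier argument. Above, the average over $|v-y|<h(y)/2$ acts as a continuous Whitney decomposition, so no covering lemma or stopping time is needed in the comparison.
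\end{remark}

Combining Theorem \ref{thm:zen} with \eqref{eq:link}, and with \eqref{eq:res} for $s=N$, gives \cite[Thm.~2.5]{jpp14}.

\begin{corollary}
Let $A$ and $B$ be as in Section \ref{sec:diag}, and let $F$, $w$ and $N$ be as in Theorem \ref{thm:zen}. The following conditions are equivalent.
\begin{enumerate}
\item $B$ is admissible with respect to $L^2_w$.
\item For some $\kappa>0$ and all $\lambda\in\CC_+$, \ $\|(\lambda-A)^{-N}B\|\le\kappa\|t^{N-1}e^{-\lambda t}\|_{L^2_w}$.
\item For some $\gamma>0$ and all bounded intervals $I\subset i\RR$,
\[
\sum_{-\lambda_k\in Q_I}|b_k|^2\le\gamma|I|F(|I|).
\]
\end{enumerate}
\end{corollary}

For $\tilde\nu=\delta_0$ this is the Carleson measure criterion of Ho and Russell \cite{HR83} and Weiss \cite{weiss88}.

\end{document}
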